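\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ox}{\overline{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
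\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\range}{range}

\title{Intrinsic Dimension Decides When Differentially Private\\ Learning Suffers in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several conditions are known under which the error of differentially private learning does not grow with the number of parameters. We give a condition that is also necessary. The \emph{intrinsic dimension} of a learning problem, a quantity measured in empirical studies of fine-tuning, is the smallest $k$ for which a random $k$-dimensional subspace through the initialization is likely to contain a good model. We prove that on every convex Lipschitz problem, ordinary DP-SGD in the full parameter space obeys the classical risk bound with $k$ in place of the ambient dimension. Conversely, for every rotation-invariant class of nonnegative Lipschitz losses, convex or not, every $(\eps,\delta)$-private learner needs $\Omega(\sqrt{k\log(1/\delta)}/\eps)$ examples. Here the accuracy is fixed, $\delta$ is polynomially small, and $k\gtrsim\log(1/\delta)$. For convex classes this determines the sample complexity up to a constant factor and shows that DP-SGD is universal: if any private algorithm improves on the initialization with a dimension-independent number of examples, then DP-SGD converges at a dimension-independent rate of order $n^{-1/2}$. For bounded non-convex classes, the sample complexity lies between $\sqrt{k}$ and $k$ up to logarithmic factors. The lower bound rests on a hypercontractive inequality that makes packing arguments available under approximate differential privacy.
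\end{abstract}

\section{Introduction}

Language models with hundreds of millions of parameters can be fine-tuned under differential privacy at a small cost in accuracy~\cite{LTLH22,Yu22}. Worst-case theory does not predict this. For convex Lipschitz losses with $d$ parameters and $n$ examples, privacy adds an error of order $\sqrt{d\log(1/\delta)}/(\eps n)$, and no algorithm does better on all such problems~\cite{BST14,SU16}.

Li et al.~\cite{Li22} asked when this dependence on $d$ disappears. They proved that it does so for differentially private stochastic gradient descent (DP-SGD) if the gradients are close enough to a low-dimensional subspace, a property they called restricted Lipschitz continuity. Generalized linear structure~\cite{JT14,SSTT21} and a Hessian of bounded trace~\cite{MMZ22} also suffice. None of these conditions is necessary. They also leave open whether DP-SGD is the right algorithm to study, since a cleverer private method might escape the dimension on problems where DP-SGD cannot.

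The empirical literature has its own measure of the size of a problem. One trains inside a random subspace through the initial weights and records the dimension at which accuracy becomes satisfactory~\cite{LFLY18}. This \emph{intrinsic dimension} is far below the parameter count for pretrained language models~\cite{AGZ21}, and it has been invoked to motivate private fine-tuning methods~\cite{Yu22}. Li et al.\ discuss it, but point out that it is loosely defined and has no formal link to their condition. This leads to our question:
\begin{quote}
\centering
\emph{Is small intrinsic dimension necessary and sufficient for private learning in high dimensions?}
\end{quote}

We show that it is, whenever the class of losses has no preferred directions. Formally, we ask that the class be closed under rotations of the parameter space. Some such condition is needed. If a useful subspace is publicly known, the learner can work inside it, however badly random subspaces perform.

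Our contributions are as follows.
\begin{itemize}[leftmargin=7mm]
\item[(1)] \textbf{Sufficiency.} Suppose a convex problem has intrinsic dimension $k$ at accuracy $\alpha$. Then DP-SGD has excess population risk $\alpha+O\big(1/\sqrt n+\sqrt{k\log(1/\delta)}/(\eps n)\big)$ (Theorem~\ref{thm:upper}). The algorithm adds isotropic noise to all $d$ coordinates and never projects. The result needs no symmetry and implies the bounds of~\cite{Li22}.
\item[(2)] \textbf{Necessity.} If a rotation-invariant class is learned privately from $n$ examples, then its intrinsic dimension, at slightly worse accuracy, is $O\big(\eps^2n^2/\log(1/\delta)+\log(1/\delta)\big)$ (Theorem~\ref{thm:lower}). This holds for all algorithms and for non-convex losses. Neither the bound nor the admissible range of $\delta$ depends on $d$.
\item[(3)] \textbf{Universality of DP-SGD.} On every rotation-invariant convex class, DP-SGD is optimal at fixed accuracy, up to a constant factor and $O(\log(1/\delta)/\eps)$ extra examples. The sample complexity can be read off from Gaussian averages of the individual losses (Theorem~\ref{thm:convex}). As $d$ grows, learning is all or nothing: either DP-SGD has a dimension-independent rate of order $n^{-1/2}$, or no private algorithm with a bounded sample size beats the initialization by a fixed margin (Corollary~\ref{cor:dichotomy}).
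\end{itemize}

\section{Preliminaries}

\paragraph{Notation \& Terminology.}
We write $\|\cdot\|$ for the Euclidean norm, $Z$ for a standard Gaussian vector in $\R^d$, and $a_+=\max\{a,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Throughout, $\eps\in(0,1]$, $\delta\in(0,\frac12]$ and
\[
L=\log(1/\delta).
\]
We use Gaussian concentration in two forms. If $\psi$ is $1$-Lipschitz, then $\Pr[|\psi(Z)-\E\psi(Z)|>r]\le 2e^{-r^2/2}$, and $\E(\psi(Z)-b)_+^2\le1$ whenever $\Pr[\psi(Z)\le b]\ge\frac12$.

\subsection{Differentially Private Learning}

We identify an example with its loss function $f:\R^d\to\R$, which is always $1$-Lipschitz. A \emph{problem} is a Borel distribution $\cP$ over losses with $\E|f(0)|<\infty$. The origin is the initialization, for instance the pretrained model. Set
\[
F_\cP(x)=\E_{f\sim\cP}f(x),\qquad F^*_\cP=\min_{\|u\|\le1}F_\cP(u).
\]
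Other Lipschitz constants and comparator radii reduce to these by rescaling.

A learner receives $n$ independent examples from $\cP$ and returns a point $x\in\cX=\{x:\|x\|\le R\}$, where $R\in[1,\infty]$. \emph{In all results about convex losses, $R=\infty$}, which is the unconstrained setting of~\cite{SSTT21,Li22}. The excess population risk is $\E F_\cP(x)-F^*_\cP$. The \emph{risk on a class} $\cF$ of losses is the supremum of this quantity over all distributions $\cP$ on $\cF$.

\begin{definition}[Differential Privacy~\cite{DR14}]
An algorithm $\cM$ is $(\eps,\delta)$-DP if $\Pr[\cM(S)\in O]\le e^{\eps}\Pr[\cM(S')\in O]+\delta$ for every event $O$ and all inputs $S,S'$ that differ in one entry.
\end{definition}

For inputs that differ in $j$ entries, iterating the definition gives the same inequality with parameters $(j\eps,\,je^{(j-1)\eps}\delta)$. This is called group privacy.

\subsection{Differentially Private Stochastic Gradient Descent}

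Given convex losses $f_1,\dots,f_n$ with $n\ge10$ and a step size $\eta\ge0$, DP-SGD starts from $x_0=0$ and iterates
\[
x_{t+1}=x_t-\eta(g_t+\zeta_t),\qquad g_t\in\partial f_{j_t}(x_t),\quad j_t\sim\mathrm{Uniform}([n]),\quad \zeta_t\sim\mathcal N(0,\nu^2T I_d).
\]
All indices and noise vectors are independent. The output is $\ox=\frac1T\sum_{t=0}^{T-1}x_t$.

\begin{fact}[\cite{Abadi16,KLL21}; see {\cite[Lemma 2.4]{Li22}}]\label{fact:privacy}
There are absolute constants $c_1\ge1$ and $c_2\ge2$ such that DP-SGD is $(\eps,\delta)$-DP with
\[
T=\lceil c_1n^2\rceil,\qquad \nu=\frac{c_2\sqrt{L}}{\eps n}.
\]
\end{fact}

We fix these values, so only the step size remains to be chosen. Note that $\nu\ge1/n$.

\section{Dimension-Independence via Intrinsic Dimension}

The next definition makes the experiment of~\cite{LFLY18} precise. It does not ask for the good point in the random subspace to be short.

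\begin{definition}[Intrinsic Dimension]
For $\alpha\ge0$ let $K_\alpha(\cP)=\{x\in\cX:F_\cP(x)\le F^*_\cP+\alpha\}$. The intrinsic dimension $k_\alpha(\cP)$ is the least $k\in[d]$ such that a uniformly random $k$-dimensional linear subspace meets $K_\alpha(\cP)$ with probability at least $\frac12$. For a class $\cF$, let $k_\alpha(\cF)$ be the maximum of $k_\alpha(\cP)$ over distributions $\cP$ on $\cF$.
\end{definition}

Our lower bounds use the following assumption.

\begin{assumption}\label{ass:iso}
Every $f\in\cF$ is nonnegative and has $f(0)\le1$. If $f\in\cF$ and $U\in\SO(d)$, then $f\circ U\in\cF$.
\end{assumption}

\subsection{Upper Bounds}

The first theorem concerns a single problem and makes no symmetry assumption.

\begin{theorem}[DP-SGD Adapts to Intrinsic Dimension]\label{thm:upper}
Let $\cP$ be a distribution over convex losses, let $\alpha\ge0$ and $k\ge k_\alpha(\cP)$, and put $D=\dist(0,K_\alpha(\cP))\le1$. With $\eta T=D/\max\{13\nu\sqrt k,\,n^{-1/2}\}$, DP-SGD satisfies
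\[
\E F_\cP(\ox)-F^*_\cP\le\alpha+D\left(\frac{12}{\sqrt n}+59c_2\,\frac{\sqrt{k\log(1/\delta)}}{\eps n}\right).
\]
If instead the dataset is fixed and $\cP$ is its empirical distribution, then $\eta T=D/(13\nu\sqrt k)$ gives the same bound without the term $12/\sqrt n$.
\end{theorem}

\begin{remark}
The step size uses $k$ and $D$. Underestimating $D$ by a constant factor changes only the constants. Theorem~\ref{thm:convex} gives one step size that serves an entire class.
\end{remark}

Without convexity, small intrinsic dimension still permits private learning by exhaustive search. This is a standard application of probabilistic representations~\cite{BNS13}, recorded here for comparison with the lower bound.

\begin{proposition}\label{prop:search}
Let $R<\infty$, let the losses in $\cF$ take values in $[0,1]$, and put $\ell=k_\alpha(\cF)\log(3Rn)$. Some $(\eps,0)$-DP learner has risk at most $\alpha+O\big(\sqrt{\ell/n}+\ell/(\eps n)\big)$ on $\cF$.
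\end{proposition}

\begin{proof}
Draw $n$ independent subspaces of dimension $k=k_\alpha(\cF)$, and take a $1/n$-net of the intersection of each with $\cX$. This gives at most $n(3Rn)^k\le e^{2\ell}$ candidates, chosen independently of the data. With probability at least $1-2^{-n}$, one of them has excess risk at most $\alpha+1/n$. The exponential mechanism~\cite{MT07} selects a candidate whose empirical loss is within $O(\ell/(\eps n))$ of the best, in expectation. By Hoeffding's inequality, the largest gap between empirical and population loss over the candidates has expectation $O(\sqrt{\ell/n})$.
\end{proof}

\subsection{Lower Bound for Arbitrary Losses}

Our main result is the converse.

\begin{theorem}[Private Learning Forces Small Intrinsic Dimension]\label{thm:lower}
Let $\cF$ satisfy Assumption~\ref{ass:iso}, and let $R\in[1,\infty]$, $\alpha\in[0,1]$ and $\kappa\in(0,1]$. Suppose that an $(\eps,\delta)$-DP learner with $n$ examples has risk at most $\alpha$ on $\cF$, where $\delta\le(\kappa/(200n))^2$. Then
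\[
k_{\alpha+\kappa}(\cF)\lesssim\frac1{\kappa^2}\left(\frac{\eps^2n^2}{\log(1/\delta)}+\log(1/\delta)\right).
\]
Equivalently, $n+L/\eps\gtrsim\kappa\sqrt{k_{\alpha+\kappa}(\cF)\,L}/\eps$.
\end{theorem}

\begin{remark}
Consider bounded, possibly non-convex classes that satisfy Assumption~\ref{ass:iso}, with $R\le\mathrm{poly}(d)$. By Theorem~\ref{thm:lower} and Proposition~\ref{prop:search}, they are privately learnable to every fixed accuracy from $\mathrm{polylog}(d)$ examples if and only if their intrinsic dimension at every fixed accuracy is $\mathrm{polylog}(d)$. The same holds with $d^{o(1)}$ in place of $\mathrm{polylog}(d)$.
\end{remark}

\begin{remark}
To bound $k_{\alpha+\kappa}(\cP)$, the proof runs the learner only on mixtures of slightly rotated copies of $\cP$, presented in a random basis. Many algorithms commute with changes of orthonormal basis, including DP-SGD with clipping and momentum on differentiable losses. For these, the theorem is a local statement: success on small random perturbations of one problem forces that problem to have small intrinsic dimension.
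\end{remark}

\subsection{Tight Bounds for Convex Losses}

For a convex class, the intrinsic dimension can be computed one loss at a time. Define the \emph{noise sensitivity} and the \emph{trivial risk} of $\cF$ by
\[
s(\cF)=\min\big\{s\ge1:\ \E f(Z/s)\le f(0)+1\ \text{ for all }f\in\cF\big\},\qquad
\alpha_0(\cF)=\sup_\cP\big(F_\cP(0)-F^*_\cP\big).
\]
Thus $\alpha_0\le1$ is the risk of returning the initialization, and $1\le s\le\sqrt d$.

\begin{theorem}[Sample Complexity of Convex Classes]\label{thm:convex}
Let $\cF$ be a class of convex losses that satisfies Assumption~\ref{ass:iso}. Let $s=s(\cF)$, let $0<\alpha<\alpha_0(\cF)$, and put $\kappa=\alpha_0(\cF)-\alpha$.
\begin{enumerate}[label=(\roman*)]
\item $\alpha\sqrt{k_\alpha(\cF)}\lesssim s\lesssim\sqrt{k_\alpha(\cF)}/\kappa$.
\item With a step size that depends only on $s,n,\eps,\delta$, DP-SGD has risk at most $11\sqrt{s\nu}$ on $\cF$. In particular, $O\big(s\sqrt L/(\alpha^2\eps)\big)$ examples suffice for risk $\alpha$. This part does not need Assumption~\ref{ass:iso}.
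\item If an $(\eps,\delta)$-DP learner with $n$ examples has risk at most $\alpha$ on $\cF$, and $\delta\le(\kappa/(400n))^2$, then $n+L/\eps\gtrsim\kappa^2s\sqrt L/\eps$.
\end{enumerate}
\end{theorem}

So, up to factors that depend only on $\alpha$ and $\kappa$, and up to the additive term $L/\eps$, the private sample complexity is
\[
\frac{\sqrt{k_\alpha(\cF)\log(1/\delta)}}{\eps}.
\]
Parts (ii) and (iii) also compare DP-SGD directly with any competitor. Suppose some learner as in (iii) improves on the trivial risk by $\kappa$ using $n$ examples. Then DP-SGD, with the same privacy parameters, reaches any risk $\beta\in(0,1)$ using $O\big((n+L/\eps)/(\kappa\beta)^2\big)$ examples.

\begin{corollary}[All or Nothing]\label{cor:dichotomy}
For each $d$, let $\cF_d$ be a class of convex losses on $\R^d$ that satisfies Assumption~\ref{ass:iso}. Suppose $a=\inf_d\alpha_0(\cF_d)>0$. The following are equivalent.
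\begin{enumerate}[label=(\alph*)]
\item There are $n$ and $\kappa\in(0,a)$ such that, for every $d$, some $\big(1,(\kappa/(400n))^2\big)$-DP learner with $n$ examples has risk at most $\alpha_0(\cF_d)-\kappa$ on $\cF_d$.
\item $\sup_dk_\alpha(\cF_d)<\infty$ for every $\alpha>0$.
\item $\sup_ds(\cF_d)<\infty$.
\item There is a constant $C$ such that DP-SGD has risk at most $C\log^{1/4}(1/\delta)/\sqrt{\eps n}$ on $\cF_d$ for all $d,n,\eps,\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) of Theorem~\ref{thm:convex} and the monotonicity of $k_\alpha$ in $\alpha$ give (b)$\Leftrightarrow$(c). Part (iii) gives (a)$\Rightarrow$(c), and part (ii) gives (c)$\Rightarrow$(d). For (d)$\Rightarrow$(a), take $\kappa=a/2$ and $n$ large.
\end{proof}

\subsection{Overview of Proof Techniques}

\paragraph{Upper bound.}
The accumulated noise of DP-SGD has norm proportional to $\sqrt d$, so the iterates are far from every fixed comparator. We let the comparator depend on the noise. We project the final accumulated noise onto the set $K$ of good models, and at time $t$ we compare with the conditional expectation of this projection. By convexity the comparator stays in $K$. Its increments are martingale differences, so the total price of moving it is the mean squared distance from the noise to $K$. A separate geometric argument shows that this distance is $O(D)$ when the noise has standard deviation of order $D/\sqrt k$ per coordinate.

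\paragraph{Lower bound.}
Rotate a problem by a uniformly random $U$. If the intrinsic dimension is $k$, any fixed output is good with probability $e^{-\Omega(k)}$. A successful learner must therefore reveal about $k$ bits about $U$. Under pure privacy, this would complete a packing argument. Under approximate privacy it proves nothing, because a secret shared by $O(L/\eps)$ examples can be published exactly.

We therefore split the examples into $m\approx\eps n/L$ groups and give each group its own slightly perturbed copy of $U$. Given $U$, the copies are independent, and privacy limits the information revealed about them to $O(mL)$. We then prove a hypercontractive inequality for the channel from $U$ to its copies. It shows that removing the conditioning on $U$ multiplies the information by at most $O(m)$, in every dimension. Hence $k=O(m^2L)$ at fixed accuracy.

\subsection{Proof of Theorem~\ref{thm:upper}}

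Write $\widehat F=\frac1n\sum_jf_j$, $\lambda=\eta T$ and $\sigma=\lambda\nu$.

\begin{lemma}\label{lem:comparator}
Let the losses be convex and $\eta>0$. Let $\varphi:\R^d\to\R^d$ be Lipschitz, and put $Y=\varphi(\sigma Z)$. For a fixed dataset,
\begin{equation}\label{eq:emp}
\E\widehat F(\ox)\le\E\widehat F(Y)+\frac{\E\|Y-\sigma Z\|^2}{2\lambda}+\frac\eta2 .
\end{equation}
If the dataset is drawn from $\cP^n$ and $\varphi$ does not depend on it, then
\begin{equation}\label{eq:pop}
\E F_\cP(\ox)\le\E F_\cP(Y)+\frac{\E\|Y-\sigma Z\|^2}{2\lambda}+\frac{7\lambda}n .
\end{equation}
\end{lemma}

\begin{proof}
Let $W_t=-\eta\sum_{i<t}\zeta_i$. Then $W_T$ has the law of $\sigma Z$, so we may take $Y=\varphi(W_T)$. Define
\[
u_t=\E[Y\mid\zeta_0,\dots,\zeta_{t-1}],\qquad h_t=u_t-W_t,\qquad e_t=x_t-u_t .
\]
The sequence $h_t$ is a martingale with $h_T=Y-W_T$. We have $e_0=-h_0$ and
\[
e_{t+1}=e_t-\eta g_t-(h_{t+1}-h_t).
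\]
Given all the indices and $\zeta_0,\dots,\zeta_{t-1}$, the vector $e_t-\eta g_t$ is determined and $h_{t+1}-h_t$ has mean zero. Hence
\[
\E\|e_{t+1}\|^2\le\E\|e_t\|^2-2\eta\,\E\ip{g_t}{e_t}+\eta^2+\E\|h_{t+1}-h_t\|^2 .
\]
The index $j_t$ is independent of $(x_t,u_t)$. Convexity and then Jensen's inequality give
\[
\E\ip{g_t}{e_t}\ge\E\widehat F(x_t)-\E\widehat F(u_t)\ge\E\widehat F(x_t)-\E\widehat F(Y).
\]
Sum over $t$, use $\|h_0\|^2+\sum_t\E\|h_{t+1}-h_t\|^2=\E\|h_T\|^2$, and divide by $2\eta T$. Since $\widehat F(\ox)\le\frac1T\sum_t\widehat F(x_t)$, this proves~\eqref{eq:emp}.

For~\eqref{eq:pop}, note that $\E\widehat F(Y)=\E F_\cP(Y)$, because $Y$ is independent of the data. We bound the generalization gap by stability, following~\cite{BFGT20}. Run the algorithm on two neighboring datasets with the same indices and noise, and let $v_t$ be the difference of the iterates. When a shared example is drawn, the two subgradients satisfy $\ip{g_t-g_t'}{v_t}\ge0$. Therefore
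\[
\E\|v_{t+1}\|^2\le\E\|v_t\|^2+\frac{4\eta}n\E\|v_t\|+4\eta^2 .
\]
With $M^2=\max_{t\le T}\E\|v_t\|^2$, this gives $M^2\le4\lambda M/n+4\eta^2T$. So $M\le4\lambda/n+2\eta\sqrt T\le6\lambda/n$. Exchanging a training example with a fresh one~\cite{BE02} now shows that $\E[F_\cP(\ox)-\widehat F(\ox)]\le6\lambda/n$. Finally, $\eta/2\le\lambda/n$.
\end{proof}

\begin{lemma}\label{lem:geometry}
Let $K\subseteq\R^d$ be closed and convex with $D=\dist(0,K)>0$. Suppose that a random $k$-dimensional subspace meets $K$ with probability at least $\frac12$. Then
\[
\E\dist(\sigma Z,K)^2\le9D^2\qquad\text{whenever }0<\sigma\le\frac{D}{13\sqrt k}.
\]
\end{lemma}

\begin{proof}
Let $\psi$ be the distance to the convex cone $\{ty:t\ge0,\ y\in K\}$. It is $1$-Lipschitz, positively homogeneous and subadditive. Put $b=\E\psi(Z)$. We first show that $b\le6\sqrt k$, using the net argument from the proof of Dvoretzky's theorem.

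Realize the subspace as the range of a $d\times k$ standard Gaussian matrix $A$. Fix a $\frac14$-net of the unit sphere of $\R^k$ with at most $9^k$ points. Except with probability $2\cdot9^ke^{-9k/2}<\frac12$, every net point $w$ has $|\psi(Aw)-b|\le3\sqrt k$. So there is a matrix $A$ with this property whose range meets $K$. For this matrix, let $M=\max_{\|w\|=1}\psi(Aw)$. Subadditivity gives $M\le b+3\sqrt k+M/4$. Since $0\notin K$, some unit vector $w$ has $\psi(Aw)=0$. Its nearest net point $w'$ satisfies
\[
b-3\sqrt k\le\psi(Aw')\le M/4\le(b+3\sqrt k)/3 .
\]
Thus $b\le6\sqrt k$.

Let $u$ be the point of $K$ nearest to the origin and let $e=u/D$. Then $\ip ye\ge D$ for all $y\in K$. The variable $\psi(Z)+\ip Ze_+$ has mean below $6.5\sqrt k$, so it is below $13\sqrt k$ with probability at least $\frac12$. On this event there are $t\ge0$ and $y\in K$ with
\[
\|\sigma Z-ty\|+\sigma\ip Ze_+\le D .
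\]
It follows that $tD\le\ip{ty}e\le D$, so $t\le1$. The point $ty+(1-t)u$ therefore lies in $K$, and it is within $2D$ of $\sigma Z$. We have shown that $\Pr[\dist(\sigma Z,K)\le2D]\ge\frac12$. Gaussian concentration gives $(\E\dist(\sigma Z,K)^2)^{1/2}\le2D+\sigma\le3D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $D=0$, the output is $0\in K_\alpha(\cP)$. Otherwise, let $\varphi$ be the Euclidean projection onto $K_\alpha(\cP)$, so that $F_\cP(Y)\le F_\cP^*+\alpha$. Both step sizes give $\sigma\le D/(13\sqrt k)\le D/(13\sqrt{k_\alpha(\cP)})$. By Lemma~\ref{lem:geometry}, $\E\|Y-\sigma Z\|^2\le9D^2$. Now~\eqref{eq:pop} bounds the excess population risk by
\[
\alpha+\tfrac92D\max\{13\nu\sqrt k,\,n^{-1/2}\}+7D/\sqrt n .
\]
In the empirical case, $\eta\le\lambda\nu^2\le D\nu/13$, and~\eqref{eq:emp} gives $\alpha+59D\nu\sqrt k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

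The claim is trivial for $d\le2$, so let $d\ge3$. Give $\Gamma=\SO(d)$ the Riemannian metric induced by the Frobenius inner product. This metric is bi-invariant and has Ricci curvature $\rho=(d-2)/4$~\cite{Meckes19}. We write $\Ent_\mu(h)=\int h\log h\,d\mu-(\int h\,d\mu)\log\int h\,d\mu$.

\begin{fact}[Bakry--\'Emery theory; see {\cite[Chapters 3 and 5]{BGL14}}]\label{fact:heat}
Consider a compact connected Riemannian manifold with nonnegative Ricci curvature, and let $\sH_r=e^{r\Delta/2}$ be its heat semigroup. For smooth $h>0$,
\[
|\nabla\sH_rh|\le\sH_r|\nabla h|,\qquad
\sH_r(h\log h)-\sH_rh\log\sH_rh\le\frac r2\,\sH_r\frac{|\nabla h|^2}h .
\]
If the Ricci curvature is at least $\rho>0$, then the normalized volume $\mu$ satisfies $\Ent_\mu(h)\le\frac1{2\rho}\int|\nabla h|^2/h\,d\mu$.
\end{fact}

Fix $\tau\in(0,1]$ and put $t=2\tau^2/(d-1)$. Let $V$ be the position at time $t$ of Brownian motion on $\Gamma$ started from the identity. The matrices $(e_ie_j^\top-e_je_i^\top)/\sqrt2$ with $i<j$ form an orthonormal basis of the Lie algebra, and their squares sum to $-\frac{d-1}2I$. Hence $\E V=e^{-t(d-1)/4}I=e^{-\tau^2/2}I$, and
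\begin{equation}\label{eq:jitter}
\E\|Vu-u\|^2=2(1-e^{-\tau^2/2})\|u\|^2\le\tau^2\|u\|^2\qquad\text{for all }u\in\R^d .
\end{equation}
Let $U$ be uniform on $\Gamma$. Let $V_1,\dots,V_m$ be copies of $V$, independent of each other and of $U$, and set
\begin{equation}\label{eq:model}
z=(z_1,\dots,z_m)=(V_1U,\dots,V_mU).
\end{equation}
Each $z_i$ is uniform on $\Gamma$.

\begin{lemma}[Hypercontractivity]\label{lem:hyper}
There is $q\in(1,2)$ with $\frac1q-\frac12\ge\frac{\tau^2}{25m}$ such that, for every bounded measurable $h\ge0$ on $\Gamma^m$,
\[
\big\|\E[h(z)\mid U]\big\|_{L^2}\le\|h(z)\|_{L^q}.
\]
\end{lemma}

\begin{proof}
Let $\sH_r$ be the heat semigroup of $\Gamma^m$. Let $\mu_0$ be the law of $(U,\dots,U)$, and define $\mu_r$ by $\int h\,d\mu_r=\int\sH_rh\,d\mu_0$. Then $z\sim\mu_t$ and $\E[h(z)\mid U]=\sH_th(U,\dots,U)$. By approximation in $L^2(\mu_t)$, it suffices to treat smooth $h>0$.

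We first prove a logarithmic Sobolev inequality for $\mu_r$, where $0\le r\le t$. Put $\bar h(U)=\sH_rh(U,\dots,U)$. The chain rule, Fact~\ref{fact:heat} and the Cauchy--Schwarz inequality give
\[
|\nabla\bar h|^2\le m|\nabla\sH_rh|^2\le m\,\bar h\cdot\sH_r\frac{|\nabla h|^2}h,
\]
where functions on $\Gamma^m$ are evaluated at $(U,\dots,U)$. We split the entropy and apply the two entropy bounds of Fact~\ref{fact:heat}:
\begin{equation}\label{eq:lsi}
\Ent_{\mu_r}(h)=\int\big(\sH_r(h\log h)-\sH_rh\log\sH_rh\big)\,d\mu_0+\Ent_U(\bar h)
\le\frac C2\int\frac{|\nabla h|^2}h\,d\mu_r ,
\end{equation}
where $C=t+m/\rho$.

Next we run Gross's argument~\cite{Gross75} along this family of measures. For $0\le r\le t$, let
\[
h_r=\sH_rh,\qquad p=p(r)=1+e^{(r-t)/C},\qquad N=\int h_r^p\,d\mu_{t-r},\qquad I=\int h_r^{p-2}|\nabla h_r|^2\,d\mu_{t-r}.
\]
Differentiating in $r$ gives
\[
N'=\int\Big(-\tfrac12\Delta(h_r^p)+\tfrac p2h_r^{p-1}\Delta h_r+p'h_r^p\log h_r\Big)d\mu_{t-r}
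=-\frac{p(p-1)}2I+p'\int h_r^p\log h_r\,d\mu_{t-r}.
\]
By~\eqref{eq:lsi}, $\Ent_{\mu_{t-r}}(h_r^p)\le Cp^2I/2$. Therefore
\[
\frac d{dr}\frac{\log N}p=\frac1N\Big(\frac{p'}{p^2}\Ent_{\mu_{t-r}}(h_r^p)-\frac{p-1}2I\Big)\le\frac I{2N}\big(Cp'-(p-1)\big)=0 .
\]
Comparing $r=t$ with $r=0$ proves the inequality with $q=1+e^{-a}$, where $a=t/C=\rho t/(m+\rho t)$. Since $\tau^2/4\le\rho t\le\frac12$, we have $\tau^2/(5m)\le a\le\frac13$. Finally, $\frac1q-\frac12=\frac12\tanh(a/2)\ge a/5$.
\end{proof}

The next lemma says that a private algorithm cannot name a very rare event that its input satisfies, even though the entries of $z$ are strongly correlated.

\begin{lemma}[Packing under Approximate Privacy]\label{lem:packing}
Let $\cM:\Gamma^m\to\Omega$ be $(\eps',\delta')$-DP, where $\Omega$ is countable and $\eps',\delta'\ge0$ are arbitrary. Let $z$ be as in~\eqref{eq:model}. Suppose the measurable sets $E_\omega\subseteq\Gamma^m$ satisfy $\Pr[z\in E_\omega]\le\gamma$ for every fixed $\omega\in\Omega$, where $\gamma\le1$. Then
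\[
\Pr[z\in E_{\cM(z)}]\le2m\delta'+(2e^{\eps'})^{m/2}\,\gamma^{\tau^2/(25m)} .
\]
\end{lemma}

\begin{proof}
Let $\pi_i$ be the conditional law of $\cM(z)$ given $U,z_1,\dots,z_i$. The entries of $z$ are independent given $U$. So averaging the privacy inequality over $z_{i+1},\dots,z_m$ and over a resampled copy of $z_i$ gives
\[
\pi_i(O)\le e^{\eps'}\pi_{i-1}(O)+\delta'\qquad\text{for all }O\subseteq\Omega .
\]
For $O=\{\omega:\pi_i(\omega)>2e^{\eps'}\pi_{i-1}(\omega)\}$, this yields $\pi_i(O)\le\pi_i(O)/2+\delta'$, so $\pi_i(O)\le2\delta'$.

Write $p_\omega(z)=\pi_m(\omega)=\Pr[\cM(z)=\omega\mid z]$ and $\bar p_\omega(U)=\pi_0(\omega)=\E[p_\omega(z)\mid U]$. Put $J=(2e^{\eps'})^m$. By a union bound over $i$, the output $\omega$ satisfies $p_\omega(z)\le J\bar p_\omega(U)$ except with probability $2m\delta'$. When this holds, $p_\omega\le\sqrt{Jp_\omega\bar p_\omega}$. Hence
\[
\Pr[z\in E_{\cM(z)}]\le2m\delta'+\sqrt J\sum_\omega\E\Big[\one_{E_\omega}(z)\sqrt{p_\omega(z)}\sqrt{\bar p_\omega(U)}\Big].
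\]
Condition each term on $U$. Then apply the Cauchy--Schwarz inequality, Lemma~\ref{lem:hyper} and H\"older's inequality, in that order:
\[
\E\big[\one_{E_\omega}\sqrt{p_\omega}\sqrt{\bar p_\omega}\big]
\le\big\|\one_{E_\omega}\sqrt{p_\omega}\big\|_{L^q}(\E p_\omega)^{1/2}
\le\gamma^{1/q-1/2}\,\E p_\omega .
\]
The lemma follows because $\sum_\omega\E p_\omega=1$.
\end{proof}

It remains to pass from Gaussian measure to random subspaces without assuming convexity. We use Neeman's extension of Borell's noise stability theorem.

\begin{fact}[\cite{Neeman14}]\label{fact:neeman}
Let $X_1,\dots,X_N$ be jointly Gaussian vectors in $\R^d$, each of them standard, with $\E X_iX_j^\top=m_{ij}I_d$ and all $m_{ij}\ge0$. Among measurable sets $A_1,\dots,A_N$ with prescribed Gaussian measures, $\Pr[X_i\in A_i\text{ for all }i]$ is maximized by half-spaces of the form $\{x:x_1\le b_i\}$.
\end{fact}

\begin{lemma}\label{lem:hit}
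Let $B\subseteq\R^d$ be a Borel set with $\Pr[Z\in B]\ge e^{-\ell}$. A random subspace of dimension $\min\{d,\lceil26\ell+13\rceil\}$ meets $B$ with probability at least $\frac12$.
\end{lemma}

\begin{proof}
Let $k=\lceil26\ell+13\rceil$, and let $A$ be a $d\times k$ standard Gaussian matrix with first row $g$. For nonempty $S\subseteq[k]$, put $w_S=\one_S/\sqrt{|S|}$. The vectors $Aw_S$ satisfy the hypothesis of Fact~\ref{fact:neeman}. The half-space $\{x_1\le b\}$ with the same measure as the complement of $B$ has $b\le\sqrt{2\ell}$. Thus
\[
\Pr[\range(A)\cap B=\emptyset]\le\Pr\Big[\max_S\ip g{w_S}\le\sqrt{2\ell}\Big]\le\Pr\Big[\frac1{\sqrt k}\sum_{i=1}^k(g_i)_+\le\sqrt{2\ell}\Big].
\]
The second inequality follows by taking $S=\{i:g_i>0\}$ when this set is nonempty. The last random variable has mean $\sqrt{k/(2\pi)}\ge\sqrt{2\ell}+1$ and variance at most $\frac12$. Chebyshev's inequality completes the proof.
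\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\cA$ be the learner, and fix a distribution $\cP$ on $\cF$. Write $F=F_\cP$, $F^*=F^*_\cP\le1$ and $K=K_{\alpha+\kappa}(\cP)$. Let $u$ minimize $F$ on the unit ball. We may assume $0\notin K$, since otherwise $k_{\alpha+\kappa}(\cP)=1$. Let $B=\{cy:c>0,\ y\in K\}$ and $\gamma=\Pr[Z\in B]$. A subspace meets $B$ exactly when it meets $K$. By Lemma~\ref{lem:hit}, it is enough to bound $\log(1/\gamma)$.

Note that $L\ge2\log(200n/\kappa)\ge10$. Set
\[
\tau=\kappa/4,\qquad r=\lceil L/(3\eps)\rceil,\qquad m=\lceil e^3n/r\rceil\le1+61\eps n/L .
\]
For $z\in\Gamma^m$, let $\cP_z$ be the law of $f\circ z_i$, where $f\sim\cP$ and $i$ is an independent uniform index in $[m]$. By Assumption~\ref{ass:iso}, this is a distribution on $\cF$. Define $\cM(z)$ as follows. Run $\cA$ on $n$ independent draws from $\cP_z$, and round the output to within $\kappa/4$ in a fixed countable set $\Omega\subseteq\cX$.

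\medskip\noindent\textbf{Privacy of $\cM$.}
A given index $i$ is drawn more than $r$ times with probability at most $(en/(rm))^r\le e^{-2r}\le\delta^{2/3}$. Otherwise, changing $z_i$ changes at most $\min\{r,n\}$ examples. Since $e^{(r-1)\eps}\le\delta^{-1/3}$, group privacy shows that $\cM$ is $(\eps',\delta')$-DP with
\[
\eps'=r\eps\le L/3+1,\qquad\delta'=2\min\{r,n\}\,\delta^{2/3}.
\]
In particular, $2e^{\eps'}\le e^L$. Also $m\min\{r,n\}\le(e^3+1)n\le22n$, so
\[
2m\delta'\le88n\Big(\frac\kappa{200n}\Big)^{4/3}\le\frac\kappa{12}.
\]

\medskip\noindent\textbf{Accuracy of $\cM$.}
Draw $z$ as in~\eqref{eq:model} and let $\omega=\cM(z)$. We have $F_{\cP_z}(x)=\frac1m\sum_iF(z_ix)$. Evaluating at $x=U^{-1}u$ and using~\eqref{eq:jitter} gives $\E F^*_{\cP_z}\le\E F(Vu)\le F^*+\kappa/4$. Adding the risk of $\cA$ and the rounding error, we obtain
\[
\frac1m\sum_{i=1}^m\E F(z_i\omega)\le F^*+\alpha+\kappa/2 .
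\]
Fix an index $i$ whose term is at most the average. Since $F\ge0$ and $z_i\omega\in\cX$, Markov's inequality gives
\[
\Pr[z_i\omega\in K]\ge\frac{\kappa/2}{F^*+\alpha+\kappa}\ge\frac\kappa6 .
\]

\medskip\noindent\textbf{Combining the two.}
For $x\in\Omega$, let $E_x=\{z:z_ix\in K\}$. This set is empty if $x=0$. Otherwise $z_ix$ has a uniformly random direction, so $\Pr[z\in E_x]\le\gamma$. Lemma~\ref{lem:packing} yields
\[
\frac\kappa6\le\frac\kappa{12}+e^{mL/2}\gamma^{\kappa^2/(400m)} .
\]
Since $\log(12/\kappa)\le L/2$, it follows that
\[
\log\frac1\gamma\le\frac{400m^2L}{\kappa^2}\lesssim\frac1{\kappa^2}\Big(L+\frac{\eps^2n^2}L\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

We first show that tolerance to noise at the origin spreads over the unit ball. Let $\|u\|\le1$ and $\theta=s\sigma<1$, and write $u+\sigma Z=(1-\theta)\frac u{1-\theta}+\theta\frac Zs$. For every $f\in\cF$, convexity and the Lipschitz property give
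\begin{equation}\label{eq:flat}
\E f(u+\sigma Z)\le(1-\theta)f(u)+\theta+\theta(f(0)+1)\le f(u)+3s\sigma .
\end{equation}

\medskip\noindent\textbf{Part (ii).}
If $s\nu\ge1$, take $\eta=0$, which has risk at most $1$. Otherwise take $\lambda=\eta T=(s\nu)^{-1/2}$, so that $\sigma=\lambda\nu$ satisfies $s\sigma=\sqrt{s\nu}<1$. Let $u$ minimize $F_\cP$ on the unit ball, and apply~\eqref{eq:pop} with $\varphi(w)=u+w$. By~\eqref{eq:flat} and $1/n\le s\nu$, the excess risk is at most
\[
3s\sigma+\frac1{2\lambda}+\frac{7\lambda}n\le11\sqrt{s\nu}.
\]

\medskip\noindent\textbf{Part (i), first inequality.}
Fix $\cP$, let $u$ be as above, and put $K=K_\alpha(\cP)$ and $\sigma=\alpha/(6s)$. By~\eqref{eq:flat}, $\E F_\cP(u+\sigma Z)\le F_\cP^*+\alpha/2$. Markov's inequality then gives $\Pr[u+\sigma Z\in K]\ge\alpha/4$. The density of $u+\sigma Z$ with respect to the law of $\sigma Z$ has second moment $e^{\|u\|^2/\sigma^2}$. By the Cauchy--Schwarz inequality,
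\[
\Pr[\sigma Z\in K]\ge(\alpha/4)^2e^{-36s^2/\alpha^2}.
\]
Lemma~\ref{lem:hit}, applied to $K/\sigma$, gives $k_\alpha(\cP)\lesssim s^2/\alpha^2$.

\medskip\noindent\textbf{Part (i), second inequality.}
Let $k=k_\alpha(\cF)$, and choose $\cP_0$ with $F_{\cP_0}(0)-F^*_{\cP_0}\ge\alpha_0-\kappa/4$. Fix any $f\in\cF$. Let $\cP$ draw $f$ with probability $w=\kappa/8$ and otherwise draw from $\cP_0$. Evaluating $F_\cP$ at the minimizer of $F_{\cP_0}$ on the unit ball shows that
\[
F_\cP(0)-F^*_\cP\ge(1-w)(\alpha_0-\kappa/4)-w\ge\alpha+\kappa/2 .
\]
So $F_\cP\le F_\cP(0)-\kappa/2$ on $K=K_\alpha(\cP)$, and $D=\dist(0,K)\ge\kappa/2$. With $\sigma=D/(13\sqrt k)$, Lemma~\ref{lem:geometry} and the Lipschitz property give $\E F_\cP(\sigma Z)\le F_\cP(0)+3D$. By Jensen's inequality, $\E F_{\cP_0}(\sigma Z)\ge F_{\cP_0}(0)$. Therefore
\[
\E f(\sigma Z)-f(0)\le3D/w .
\]
The left side is convex in $\sigma$ and vanishes at $0$. So it drops to at most $1$ when $\sigma$ is multiplied by $w/(3D)\le1$. The resulting scale is $w/(39\sqrt k)$, which does not depend on $f$. Hence $s\le312\sqrt k/\kappa$.

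\medskip\noindent\textbf{Part (iii).}
Apply part (i) at accuracy $\alpha+\kappa/2$, and then Theorem~\ref{thm:lower} with $\kappa/2$ in place of $\kappa$:
\[
s\lesssim\frac{\sqrt{k_{\alpha+\kappa/2}(\cF)}}\kappa\lesssim\frac1{\kappa^2}\Big(\frac{\eps n}{\sqrt L}+\sqrt L\Big).
\]
Rearranging completes the proof. \qed

\section{Examples}

\subsection{Restricted Lipschitz Continuity Implies Small Intrinsic Dimension}

Let $F=F_\cP$ be convex and restricted Lipschitz in the sense of~\cite{Li22}. That is, for each $j$ there is an orthogonal projection $\Pi_j$ of rank $j$ such that all subgradients satisfy $\|(I-\Pi_j)\nabla F\|\le G_j$. Fix $k\in[d]$ and let $S=\lfloor\log_2(d/k)\rfloor+1$. We claim that
\[
k_\alpha(\cP)\le2k+1\qquad\text{for}\qquad\alpha=5\sum_{j=1}^S2^{j/2}G_{2^{j-1}k}\lesssim\Big(\sum_{j=1}^Sj^22^jG^2_{2^{j-1}k}\Big)^{1/2}.
\]
Together with Theorem~\ref{thm:upper}, this recovers the risk bounds of~\cite[Theorems 3.3 and 3.5]{Li22}.

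We use the dyadic decomposition from that paper. Let $H_j=\sum_{i\le j}\range(\Pi_{2^ik})$ for $0\le j<S$, and let $H_S=\R^d$. For $j\ge1$, let $Q_j$ be the projection onto $H_j\cap H_{j-1}^\perp$, which has rank at most $2^{j+1}k$. Let $u$ minimize $F$ on the unit ball. Take a $d\times(2k+1)$ standard Gaussian matrix $A$, and let $w$ be the shortest solution of $\Pi_kAw=\Pi_ku$. The formula for the mean of an inverse Wishart matrix gives $\E\|w\|^2\le1/k$, and $w$ is independent of $(I-\Pi_k)A$. Hence $\E\|Q_j(Aw-u)\|\le2^{(j+1)/2}+1\le2.5\cdot2^{j/2}$. By convexity,
\[
F(Aw)-F(u)\le\sum_{j=1}^SG_{2^{j-1}k}\|Q_j(Aw-u)\|.
\]
Markov's inequality, applied to the right side, proves the claim.

The converse fails. For the single loss $f(x)=\|x-e_1\|_\infty$, every coordinate vector is a gradient, so $G_j\ge\sqrt{1-j/d}$. Yet the intrinsic dimension is $O(\alpha^{-2}\log d)$, by the first example below and Theorem~\ref{thm:convex}(i). So gradients need not be close to low rank for DP-SGD to succeed.

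\subsection{Computing the Price of Privacy}

\paragraph{Location problems.}
For $p\in[2,\infty]$, consider the losses $\|Ux-y\|_p$ with $U\in\SO(d)$ and $\|y\|\le1$. Here $\alpha_0=1$ and $s=\max\{1,\E\|Z\|_p\}$. For fixed $p<\infty$ and fixed accuracy, the sample complexity has order $d^{1/p}\sqrt L/\eps$, up to the additive term $L/\eps$. The case $p=2$ is the classical bound. For $p=\infty$ we have $s\asymp\sqrt{\log d}$.

\paragraph{Softmax versus hinge.}
Consider scoring $q$ wrong candidates against a correct one, with feature differences $\|a_j\|\le1$ and offsets $b_j$ such that $f(0)\le1$. For the softmax loss $f(x)=\log(1+\sum_je^{\ip{a_j}x+b_j})$, Jensen's inequality gives $\E f(Z)\le f(0)+\frac12$. So $s=1$ for all $q$ and $d$. For the hinge loss $f(x)=\max_j(\ip{a_j}x+b_j)_+$ with $2\le q\le d$, we have $s\asymp\sqrt{\log q}$, where the lower bound comes from orthonormal $a_j$ and zero offsets. By Corollary~\ref{cor:dichotomy}, no private algorithm learns the hinge class uniformly in $q$ and $d$. Without privacy, SGD learns both classes at rate $n^{-1/2}$.

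\paragraph{A class with a preferred direction.}
The losses $\|x-ce_1\|$ with $|c|\le1$ have $k_{1/2}\asymp d$. However, a learner that knows $e_1$ faces a one-dimensional problem. So rotation invariance cannot be dropped from Theorem~\ref{thm:lower}.

\section{Related Work}

Worst-case rates for private convex learning were established in~\cite{BST14,BFTT19}, and lower bounds for the unconstrained case appear in~\cite{LLL21}. Dimension-independent upper bounds are known for generalized linear models~\cite{JT14,SSTT21,ABGMU22}, under restricted Lipschitz continuity~\cite{Li22}, and for Hessians of bounded trace~\cite{MMZ22}. Other results exploit the Gaussian width of the constraint set~\cite{TTZ14} or the structure of random features~\cite{BM24}. Several algorithms apply a random projection explicitly~\cite{KJ16,NUZ20,ABGMU22}. Theorem~\ref{thm:upper} shows that DP-SGD gains the same benefit without projecting, and Theorem~\ref{thm:lower} shows that for rotation-invariant classes there is no other way around the dimension. The cost of not knowing the important directions also appears in recent lower bounds for Gaussian mean estimation with unknown covariance~\cite{GLSUZ26}.

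Intrinsic dimension was introduced in~\cite{LFLY18} and measured for language models in~\cite{AGZ21}. Larsen et al.~\cite{LFBG22} related it to the geometry of sublevel sets through Gordon's escape theorem. The first half of Lemma~\ref{lem:geometry} is a crude form of the known phase transition for random subspaces and convex cones~\cite{ALMT14}. These works do not concern privacy.

For binary classification, pure private learning is characterized by probabilistic representations~\cite{BNS13}, and approximate private learning by the Littlestone dimension~\cite{ABLMM22}. The latter equivalence fails for partial concepts and for infinite label sets~\cite{Sep26}. It cannot hold in our setting either, since online gradient descent learns all convex Lipschitz losses at a dimension-independent rate.

Lower bounds for approximate privacy in high dimensions usually come from fingerprinting~\cite{BUV14,KMS22,LT25}, which correlates the output with individual examples. Lemma~\ref{lem:packing} needs only a bound on the probability that a fixed output is good, and this lets us treat arbitrary losses. Its first step is a simple version of the max-information bound of Rogers et al.~\cite{RRST16} for independent inputs. They also showed that such a bound fails for general correlated inputs. Hypercontractivity is an established tool for bounding the information shared by correlated sources~\cite{AG76,GR16}. Repeating each input about $\log(1/\delta)/\eps$ times to obtain the sharp dependence on $\delta$ is an idea of Steinke and Ullman~\cite{SU16}.

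\section{Conclusion}

For classes of losses with no preferred directions, private learning escapes the ambient dimension precisely when training in a small random subspace would succeed. In the convex case, the intrinsic dimension determines the sample complexity at fixed accuracy, and DP-SGD attains it. In the non-convex case, it determines the sample complexity up to a square and logarithmic factors.

Three limitations remain. Our upper and lower bounds for a class differ by polynomial factors in the accuracy. The non-convex upper bound uses exhaustive search, so it does not show that DP-SGD finds good neural networks. Finally, learners that use public data or the layer structure of a network have less symmetry than we assume, and it would be valuable to identify the right notion of intrinsic dimension for them.

\end{document}
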